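# How Accurate Can Uniform Sampling Be for $k$-Means Clustering with Outliers? A Tight Fourth-Power Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Liu and Ding showed that a uniform sample, of size independent of the number of points $n$ and of the dimension, yields $k$ good centers for $k$-means clustering with exactly $z$ outliers. They assume a *significant* instance: each optimal cluster has at least $\epsilon_1n/k$ points, $z=\epsilon_2n/k$, and $\epsilon_1>\epsilon_2$. Their guarantee has a multiplicative factor of at least $10$ and an additive error. We determine the price of improving it. For a factor $1+\varepsilon$ with no additive error, the necessary and sufficient number of samples is

$$\tilde\Theta\Big(\frac{k\epsilon_1}{(\epsilon_1-\epsilon_2)^2\,\varepsilon^2}+\frac{k\epsilon_2}{\epsilon_1^2\,\varepsilon^4}\Big).$$

The lower bound holds on the real line, even against adaptive algorithms. The upper bound is achieved by uniform sampling in every dimension. Thus the worst-case relative error of $N$ samples decays like $N^{-1/4}$, rather than at the usual rate $N^{-1/2}$. We also find the tight trade-off by which an additive error lowers the exponent from four to two.

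## 1 Introduction

In $k$-means clustering with outliers, we choose $k$ centers and discard $z$ of the $n$ input points, so as to minimize the squared distances from the other points to their nearest centers. On large inputs, one would like to solve this problem on a small sample. **Non-uniform sampling** has to read the input to decide what to keep. **Uniform sampling** does not, but it can miss a small cluster, and it sees the fraction of outliers only approximately.

Huang, Liu and Ding [1] overcame both difficulties by assuming that every optimal cluster is larger than the set of outliers. Their Theorem 4 returns exactly $k$ centers and discards exactly $z$ points. With $O(\frac{k\log k}{\epsilon_1\xi^2})$ samples, and their other parameters fixed, the average cost is at most $\alpha$ times the optimum plus $O(\xi)\mathcal L^2$. Here $\alpha\ge 10$, and $\mathcal L$ is the largest diameter of an optimal cluster. We ask how far $\alpha$ and $\xi$ can be lowered with a given number of samples.

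**Our contributions and key ideas.** We show that a factor $1+\varepsilon$ with additive error $\xi\mathcal L^2$ has sample complexity

$$N^*=\frac{k\epsilon_1}{(\epsilon_1-\epsilon_2)^2\,\varepsilon^2}+\frac{k\epsilon_2}{\epsilon_1\,\varepsilon\,(\epsilon_1\varepsilon^3+k\xi)},\tag{1}$$

up to logarithmic factors. Theorems 1 and 2 give the lower bound $\Omega(N^*)$ for

$$k\ge3,\qquad 0<\epsilon_2<\epsilon_1\le\tfrac1{10},\qquad 0<\varepsilon\le\tfrac1{400},\qquad 0\le\xi\le\tfrac{\varepsilon(\epsilon_1-\epsilon_2)}{20k}.\tag{2}$$

This range of $\xi$ covers the whole transition from $\varepsilon^{-4}$ to $\varepsilon^{-2}$. Theorem 3 gives the upper bound $O(N^*\log^6(2N^*))$ whenever $\epsilon_1>\epsilon_2$.

The main finding is the second term of (1). A sample of size $N$ determines the mass of a distant group of points only to within $w\approx N^{-1/2}$. So it cannot tell whether the group fits into the outlier budget or exceeds it by $w$. Put the group at distance $w^{-1/2}$. The excess then has only constant cost, which is too little to earn a center of its own, so the instance stays significant. However, moving a center toward the group by a constant distance saves about $w^{1/2}=N^{-1/4}$. This saving decides between two clusterings that are otherwise almost tied.

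**Remark 1.** Almost tied clusterings are the classical source of lower bounds for $k$-means [2, 3]. The closest such result is due to Klochkov, Kroshnin and Zhivotovskiy [4]. Without outliers, they obtain an error of order $(Np)^{-1/2}$ relative to the variance, where $p$ is the mass of the smallest cluster. Rare distant points have also been used in lower bounds for power means [5]. For squared distances, these constructions give at most the exponent two. The new step is to hide the distant points among the outliers, where they can be far more numerous and still go unnoticed.

### 1.1 Other related works

**Uniform sampling with large clusters.** The assumption of large optimal clusters goes back to Meyerson, O'Callaghan and Plotkin [6]. For $k$-median without outliers, Huang, Jiang and Lou [7] obtain a factor $1+\varepsilon$ from $\tilde O(k^2/(\epsilon_1\varepsilon^3))$ samples, and prove an $\Omega(1/\epsilon_1)$ lower bound. For $k$-means without outliers, Carmel and Krauthgamer [8] use $O(k^2/(\epsilon_1\varepsilon^2))$ samples under an additional separation assumption.

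**Clustering with outliers.** Jiang and Zhou [9] give a constant-factor reduction to ordinary $k$-means when $\epsilon_1/\epsilon_2$ is a constant above $1$. It reads the whole input. Grunau and Rozhoň [10] prove query lower bounds in general metrics, without the significance assumption. For trimmed $k$-means on a *fixed* distribution, Brécheteau, Fischer and Levrard [11] obtain the rate $N^{-1/2}$, with a constant that depends on the distribution. Theorem 1 shows that no estimator achieves this rate, in relative error, uniformly over significant instances.

### 1.2 Preliminaries

The input $P\subset\mathbb R^d$ is a multiset of $n$ points, and $\mu$ is the uniform distribution on it. We write $\mu(A)$ for the *mass* of $A\subseteq P$, and $\mu(f)$ for the mean of a function $f$. An *atom* is a group of coinciding points.

For a set $H$ of centers, let $F(H)$ be $1/n$ times the sum of the $n-z$ smallest values of $\mathtt{dist}(x,H)^2$ over $x\in P$. The objective in [1] is $\Delta_2^{-z}(P,H)=\frac n{n-z}F(H)$.

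Fix optimal centers $O^*=\{o_1^*,\dots,o_k^*\}$ with clusters $C_1^*,\dots,C_k^*$. Each $o_j^*$ is the mean of $C_j^*$. Let $\mathrm{OPT}=F(O^*)$, and let $\mathcal L$ be the largest diameter of these clusters.

**Definition 1 (Significant instance [1]).** The instance is $(\epsilon_1,\epsilon_2)$-significant if $\min_j|C_j^*|\ge\epsilon_1n/k$ and $z=\epsilon_2n/k$.

We abbreviate $p=\epsilon_1/k$, $q=\epsilon_2/k$ and $\gamma=p-q>0$. Then $k\le1/p$, $q<1/2$, and

$$N^*=\frac p{\gamma^2\varepsilon^2}+\frac q{p\varepsilon(p\varepsilon^3+\xi)}.$$

**Definition 2 (Sample complexity).** A set $H$ of at most $k$ centers is an *$(\varepsilon,\xi)$-solution* if

$$\Delta_2^{-z}(P,H)\le(1+\varepsilon)\Delta_2^{-z}(P,O^*)+\xi\mathcal L^2,$$

or equivalently $F(H)\le(1+\varepsilon)\mathrm{OPT}+(1-q)\xi\mathcal L^2$. The *sample complexity* is the least $N$ for which some algorithm reads at most $N$ input points, possibly adaptively, and returns an $(\varepsilon,\xi)$-solution with probability at least $3/4$ on every $(\epsilon_1,\epsilon_2)$-significant instance, for all $n$ and $d$.

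In the lower bounds, $\epsilon_1,\epsilon_2,\varepsilon$ are rational. We specify an instance by its atoms and their rational masses, so it can be realized with arbitrarily large $n$. We use Le Cam's two-point method in the following form.

**Lemma 1.** Suppose two significant instances, with distributions $\mu_0,\mu_1$ on the same atoms, have no common $(\varepsilon,\xi)$-solution. Then the sample complexity is at least $1/(2\chi^2)$, where $\chi^2=\sum_x(\mu_1(x)-\mu_0(x))^2/\mu_0(x)$.

*Proof.* Store the input in random order. Whichever new positions the algorithm reads, it sees a sample without replacement. This is within total variation distance $N^2/(2n)$ of $N$ independent draws.

By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the two product distributions are within distance $\sqrt{N\chi^2/2}$ of each other. The output solves the first instance with probability at least $3/4$ under $\mu_0$, and at most $1/4$ under $\mu_1$. Hence $1/2\le\sqrt{N\chi^2/2}+N^2/n$. Let $n\to\infty$. ∎

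## 2 Lower bounds

We assume (2) throughout this section. All instances lie on the real line.

**High-level idea.** Each instance has a few atoms near the origin. The other centers are kept busy by *fillers*. These are atoms of mass at least $p$ that share the remaining mass, placed sufficiently far from each other and from the other atoms. In the first example, two centers serve three sites, and the algorithm must decide which two sites share a center. In the second, it must decide which of two groups to discard.

### 2.1 The First Example

**Theorem 1.** The sample complexity is $\Omega\big(\frac q{p\varepsilon(p\varepsilon^3+\xi)}\big)$. In particular, it is $\Omega\big(\frac{k\epsilon_2}{\epsilon_1^2\varepsilon^4}\big)$ when $\xi\le p\varepsilon^3$.

**Remark 2.** A large significance ratio $\epsilon_1/\epsilon_2$ reduces the coefficient of $\varepsilon^{-4}$, but no fixed ratio removes this term.

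Let $m=5p$. A *three-site instance* consists of:

- sites $x_1=-1$, $x_2=0$ and $x_3\in[0.95,1]$, with masses $w_im$, where $w_i\in[0.9,1.1]$;
- a far atom at $D\ge10$, with mass $q+w_4m$, where $0\le w_4D^2\le0.45$;
- $k-2$ fillers.

The first four atoms have total mass below $18p$. Since $(k+16)p<1$, enough mass remains for the fillers. We describe the good solutions of such an instance before proving the theorem.

**Lemma 2.** Consider a three-site instance.

(i) If $|H|\le k$ and $F(H)\le1.3m$, then $H$ has one center near each filler, and two centers $h_1<h_2$ in $[-2.4,2.4]$. The unique nearest centers of $x_1$ and $x_3$ are $h_1$ and $h_2$, respectively. Moving the other centers onto their fillers increases no point's distance to $H$. After this move,

$$F(H)=m\Big(\sum_{i=1}^3w_i\,\mathtt{dist}(x_i,H)^2+w_4(D-h_2)^2\Big).\tag{3}$$

(ii) We have $\mathrm{OPT}\le m$. With respect to every optimal solution, the instance is significant and $\mathcal L\le D$. If $w_4=0$, then $\mathcal L\le1$.

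*Proof.* (i) After mass $q$ is discarded, each filler keeps mass at least $\gamma$. So it has a center within distance $\sqrt{1.3m/\gamma}$. This uses $k-2$ distinct centers, all far from the other atoms.

Each site keeps mass at least $0.9m-p=0.7m$, so it has a center within distance $\sqrt{1.3/0.7}<1.4$. If one center were nearest to both $x_1$ and $x_3$, the cost would be at least $0.7m\cdot1.95^2/2>1.3m$. This gives $h_1$ and $h_2$.

After the move, the fillers are at distance $0$ from $H$, the sites at distance below $1.4$, and the far atom at distance $D-h_2\ge7.6$. Hence all the discarded mass comes from the far atom, which proves (3).

(ii) Put centers on the fillers, on $x_3$, and on the weighted mean of $x_1$ and $x_2$. The cost is at most $m(\frac{w_1w_2}{w_1+w_2}+w_4D^2)\le m$.

Thus (i) applies to every optimal solution, and optimality forces its filler centers onto the fillers. Each optimal cluster therefore contains a whole filler, all of $x_1$, or all of $x_3$, and so has mass at least $p$. The two clusters near the origin are supported in $\{x_1,x_2\}$ and $\{x_2,x_3,D\}$. If $w_4=0$, the far atom is discarded entirely. The bounds on $\mathcal L$ follow. ∎

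*Proof (of Theorem 1).* Take $w_1=w_2=w_3=1$, $x_3=1-3\varepsilon$, and

$$D=\Big\lfloor\min\Big\{\frac1{16\varepsilon},\sqrt{\frac{\varepsilon m}\xi}\Big\}\Big\rfloor,$$

where the second entry is infinite if $\xi=0$. By (2), $D\ge10$.

The instance $P_0$ has $w_4=0$. The instance $P_1$ has $w_4=w:=7\varepsilon/D$, with the additional mass taken from one filler. Since $wD^2\le7/16$, both are three-site instances. In both, $\xi\mathcal L^2\le\xi D^2\le\varepsilon m$, so an $(\varepsilon,\xi)$-solution satisfies

$$F(H)\le\mathrm{OPT}+2\varepsilon m.\tag{4}$$

Suppose $H$ satisfies (4) on both instances. Move its filler centers as in Lemma 2, which preserves (4) on both.

On $P_0$, the centers $-1$ and $x_3/2$ give $\mathrm{OPT}\le mx_3^2/2$. Hence $F(H)/m\le x_3^2/2+2\varepsilon<1/2$. Serving $x_1$ and $x_2$ by the same center would cost at least $m/2$, so $h_2$ serves $x_2$ and $x_3$. These two sites cost $m\big(x_3^2/2+2(h_2-x_3/2)^2\big)$. Therefore

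$$h_2\le x_3/2+\sqrt\varepsilon\le0.55.$$

On $P_1$, equation (3) now gives

$$F(H)/m\ge\tfrac12-3\varepsilon+w(D-0.55)^2.$$

The centers $-1/2$ and $x_3$ give $\mathrm{OPT}/m\le\frac12+w(D-0.95)^2$. Subtracting,

$$\frac{F(H)-\mathrm{OPT}}m\ge-3\varepsilon+w(0.8D-0.6)\ge-3\varepsilon+0.74\,wD=2.18\,\varepsilon.$$

This contradicts (4), so the two instances have no common solution.

The distributions differ by $wm$ on the far atom and on one filler. Consequently

$$\chi^2\le(wm)^2\Big(\frac1q+\frac1p\Big)=O\Big(\frac{\varepsilon^2p^2}{qD^2}\Big)=O\Big(\frac{p\varepsilon(p\varepsilon^3+\xi)}q\Big),$$

and Lemma 1 completes the proof. ∎

### 2.2 The Second Example

**Theorem 2.** The sample complexity is $\Omega\big(\frac p{\gamma^2\varepsilon^2}\big)$.

**Remark 3.** Theorem 4 of [1] also needs a sample that grows like $(\epsilon_1-\epsilon_2)^{-2}$ as $\epsilon_2$ approaches $\epsilon_1$. This growth is necessary for every finite approximation factor. Take $k-1$ fillers and two atoms with masses $p$ and $q$, in either order. Then $\mathrm{OPT}=\mathcal L=0$, so the algorithm must identify the heavier atom. Since $\chi^2\le2\gamma^2/q$, this takes $\Omega(q/\gamma^2)$ samples.

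*Proof (of Theorem 2).* **Case $q<p/2$.** It suffices to prove $\Omega(1/(p\varepsilon^2))$, which is the classical phenomenon mentioned in Remark 1. Let $\theta=4\varepsilon$. Take the two three-site instances with $x_3=1$, $D=10$, $w_4=0$, and $(w_1,w_2,w_3)=(1\pm\theta,1,1\mp\theta)$. Solutions again satisfy (4).

In a common solution, $x_2$ shares a center with $x_1$ or with $x_3$. In one of the two instances, that partner is the heavier outer site. There,

$$\frac{F(H)-\mathrm{OPT}}m\ge\frac{1+\theta}{2+\theta}-\frac{1-\theta}{2-\theta}=\frac{2\theta}{4-\theta^2}>2\varepsilon.$$

So no common solution exists. Since $\chi^2=O(p\varepsilon^2)$, Lemma 1 gives the bound.

**Case $q\ge p/2$.** Let $s=\varepsilon\gamma$. The instance $P_+$ has masses $q-s,\ \gamma,\ q+s$ at $-1,0,1$, together with $k-1$ fillers. The instance $P_-$ exchanges the two outer masses. Keeping the heavier outer atom and mass $\gamma-s$ at $0$ gives

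$$\mathrm{OPT}\le\frac{(q+s)(\gamma-s)}p\le\frac{q\gamma}p\le\gamma,$$

where we used $q\ge\gamma$.

Any $H$ with $F(H)\le2\gamma$ has a center within $\sqrt2$ of each filler, and one center $h$ serving the three atoms. As before, move the filler centers onto the fillers. At most one of the three atoms coincides with $h$, and any two have total mass at least $q$. So all the discarded mass comes from these atoms, and the cluster of $h$ has mass exactly $p$.

In particular, both instances are significant and $\mathcal L\le2$. An $(\varepsilon,\xi)$-solution therefore satisfies $F(H)-\mathrm{OPT}\le\varepsilon\gamma+4\xi\le1.2s$.

Suppose $h\le0$, and consider $P_+$. The atom at $1$ is a farthest one, so we may retain the masses $q-s,\gamma,s$ at $-1,0,1$. Even about their own mean, they cost

$$q-\frac{(q-2s)^2}p=\frac{q\gamma+4s(q-s)}p\ge\mathrm{OPT}+1.9s.$$

Thus $h\le0$ fails on $P_+$, and by symmetry $h\ge0$ fails on $P_-$. Since $\chi^2=O(s^2/p)$, Lemma 1 gives the bound. ∎

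## 3 A matching upper bound

**High-level idea.** We follow the framework of [1]: sample uniformly, and solve the sample with a slightly enlarged outlier budget. We enlarge the budget by only a constant number of standard deviations. As in [4, 7], we also require each cluster of the sample to be large. This keeps the returned centers close to $O^*$.

The sample cannot estimate $\mathrm{OPT}$, so we compare the two solutions directly. We truncate distances at a threshold, following the penalty view of outliers in [10, 12]. Below the threshold, the difference between the costs concentrates. Above it, we use the triangle inequality. The resulting cross term is the one exploited by Theorem 1.

> **Algorithm 1: Uniform sampling with size constraints**
>
> **Input:** An $(\epsilon_1,\epsilon_2)$-significant instance $P$, and a sample size $N$.
>
> 1. Draw a multiset $S$ of $N$ independent uniform points from $P$.
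> 2. Let $\hat z=\lceil qN+100\sqrt{qN}+100\rceil$. Choose $k$ centers, discard $\hat z$ points of $S$, and assign the rest to centers, not necessarily the nearest ones. Minimize the sum of squared assignment distances, subject to each center receiving at least $(p-\gamma/4)N$ points.
>
> **Output:** The chosen centers $H$.

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $k\ge1$, $0\le\epsilon_2<\epsilon_1$, $0<\varepsilon<1$ and $\xi\ge0$. If $N\ge3$ and $N\ge CN^*\ln^6N$, then Algorithm 1 returns an $(\varepsilon,\xi)$-solution with probability at least $3/4$.

**Remark 4.** The theorem concerns sample size. Step 2 can be solved by enumerating partitions of $S$. This takes time independent of $n$, but exponential in $N$.

We first fix some notation and prove five lemmas. The symbol $\lesssim$ hides absolute constants that do not depend on $C$.

Let $\nu$ be the uniform distribution on $S$. Let $\hat F$ be the analogue of $F$ on $S$, with $\hat z$ outliers. Define $\delta$ by $\hat z/N=q+2\delta$. For large $C$, we have $k\le1/p\le N$ and

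$$50\big(\sqrt{q/N}+1/N\big)\le\delta\le51\big(\sqrt{q/N}+1/N\big)\le102\sqrt{p/N}\le\gamma/100.\tag{5}$$

Let $I=\bigcup_jC_j^*$ be the optimal inliers, and let $Z=P\setminus I$. Put

$$b(x)=\mathtt{dist}(x,O^*),\qquad R=\max_{x\in I}b(x),\qquad\rho=\min\big\{R,\sqrt{20\,\mathrm{OPT}/\delta}\big\}.$$

Then $R\le\mathcal L$, and $b\ge R$ on $Z$. Let $r_0$ be the $(\hat z+1)$-th largest value of $b$ on $S$.

**Lemma 3.** With probability at least $0.9$, all of the following hold:

1. $|\nu(Z)-q|\le\delta$;
2. $\nu(C_j^*)\ge(1-\frac\gamma{8p})\mu(C_j^*)$ for every $j$;
3. $\nu(1_Ib^2)\le20\,\mathrm{OPT}$;
4. $r_0\le\rho$ and $\mu\big(1_I(b-r_0)_+\big)\le6\delta\rho$.

*Proof.* By the Chebyshev, Chernoff and Markov inequalities, the first three items fail with probabilities at most $1/2500$, $ke^{-N\gamma^2/(128p)}\le1/100$, and $1/20$.

Let $b_0\ge0$ be the least number with $\mu(I\cap\{b>b_0\})\le6\delta$. Then $b_0\le R$ and $\mu(I\cap\{b\ge b_0\})\ge6\delta$. By the Chernoff bound, $\nu(I\cap\{b\ge b_0\})>3\delta$, except with probability $e^{-3\delta N/4}\le e^{-37}$. We show that these four events imply item 4.

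Since $\nu(b\ge r_0)>q+2\delta$, item 1 gives $\nu(I\cap\{b\ge r_0\})>\delta$. Hence $r_0\le R$ and $\delta r_0^2\le20\,\mathrm{OPT}$, so $r_0\le\rho$.

Also $\nu(b\ge b_0)>(q-\delta)+3\delta=\hat z/N$, so $r_0\ge b_0$. The inliers with $b>r_0$ therefore have $\mu$-mass at most $6\delta$. Using either $b\le R$ or Cauchy–Schwarz,

$$\mu\big(1_I(b-r_0)_+\big)\le\min\big\{6\delta R,\sqrt{6\delta\,\mathrm{OPT}}\big\}\le6\delta\rho.\qquad∎$$

Define the *displacement* of a center set $G$ by

$$\mathtt{disp}(G)^2=\sum_{g\in G}\mathtt{dist}(g,O^*)^2+\sum_{j=1}^k\frac{\mu(C_j^*)}p\,\mathtt{dist}(o_j^*,G)^2.$$

Since $\mu(C_j^*)\ge p$, we have $|\mathtt{dist}(x,G)-b(x)|\le\mathtt{disp}(G)$ for every $x$. Define

$$\sigma^2=\begin{cases}320\,\mathrm{OPT}/\gamma&\text{if }R^2<1280\,\mathrm{OPT}/\gamma,\\320\,\mathrm{OPT}/p&\text{otherwise.}\end{cases}\tag{6}$$

Neither $\sigma$ nor $\rho$ depends on the sample.

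**Lemma 4.** Under the event of Lemma 3, the output satisfies $\hat F(H)\le\hat F(O^*)$ and $\mathtt{disp}(H)\le\sigma$.

*Proof.* Discard the $\hat z$ sample points farthest from $O^*$, taking points of $Z$ first in case of ties. This removes all of $S\cap Z$, and inliers of $\nu$-mass at most $3\delta$. Each optimal cluster keeps mass at least $p-\gamma/8-3\delta\ge p-\gamma/4$. So this solution is feasible in Step 2. The cost found there, divided by $N$, is therefore at most $\hat F(O^*)\le20\,\mathrm{OPT}$. It is also at least $\hat F(H)$, which proves the first claim.

Let $A\subseteq S$ be the set retained by the algorithm, let $\pi$ be its assignment, and put $\omega=\nu(A\cap Z)$. For $x\in A\cap C_j^*$, we have $\|o_j^*-\pi(x)\|^2\le2b(x)^2+2\|x-\pi(x)\|^2$. Summing,

$$\frac1N\sum_j\sum_{x\in A\cap C_j^*}\|o_j^*-\pi(x)\|^2\le80\,\mathrm{OPT}.\tag{7}$$

Let $\kappa=p-\gamma/4-\omega$. Every center receives inliers of mass at least $\kappa$. The discarded inliers have mass $q+2\delta-(\nu(Z)-\omega)\le\omega+3\delta$, so

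$$\nu(A\cap C_j^*)\ge\Big(1-\frac\gamma{8p}\Big)\mu(C_j^*)-\omega-3\delta\ge\kappa\,\frac{\mu(C_j^*)}p.$$

Since $\omega\le q+\delta$, we have $\kappa\ge\gamma/2$. Grouping the terms of (7) once by center and once by $j$ gives

$$\mathtt{disp}(H)^2\le160\,\mathrm{OPT}/\kappa\le320\,\mathrm{OPT}/\gamma.$$

This settles the first case of (6), and also the case $\mathrm{OPT}=0$.

In the remaining case, the same bound gives $\mathtt{disp}(H)\le R/2$. Every point of $Z$ is then at distance at least $R/2$ from $H$. Hence $\omega R^2/4\le20\,\mathrm{OPT}$, which yields $\omega\le\gamma/16$. So $\kappa\ge p/2$ and $\mathtt{disp}(H)^2\le320\,\mathrm{OPT}/p$. ∎

If $\mathrm{OPT}=0$, Lemma 4 already proves the theorem, so assume $\mathrm{OPT}>0$. Consider the following class of functions on $P$:

$$\mathcal U=\big\{x\mapsto\min\{\mathtt{dist}(x,G),r\}\ :\ |G|\le k,\ \mathtt{disp}(G)\le\sigma,\ 0\le r\le\rho+\sigma\big\}.$$

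The next lemma adapts the mistake-bound method for covering numbers (see Zhang [13]).

**Lemma 5.** Fix $S$ and $\tau\in[\sigma/\sqrt N,\sigma]$. The class $\mathcal U$ can be split into $\exp\big(O(\sigma^2\tau^{-2}\ln N)\big)$ parts, so that two functions in the same part differ by at most $14\tau$ on $S$.

*Proof.* We give each function a short description that determines its values on $S$ to within $7\tau$.

Let $G'=\{g\in G:\mathtt{dist}(g,O^*)>\tau\}$ and $J=\{j:\mathtt{dist}(o_j^*,G)>\tau\}$. Then $|G'|+|J|\le\sigma^2/\tau^2$. The set $G'\cup\{o_j^*:j\notin J\}$ is within Hausdorff distance $\tau$ of $G$. We record $J$, and we record $r$ rounded to a multiple of $\tau$. It remains to describe the distances from $S$ to each $g\in G'$ to within $6\tau$.

Let $y$ be a point of $S\cup O^*$ nearest to $g$, and let $s=\|g-y\|\le\mathtt{dist}(g,O^*)$. For every $x\in S$,

$$s\le\|x-g\|\qquad\text{and}\qquad\|x-y\|\le2\|x-g\|.$$

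For $x\ne y$, let $e_x$ be the unit vector in direction $x-y$. Start with $v=0$. While some $x\in S$ has $|\langle e_x,g-y-v\rangle|>\tau$, add $\pm\tau e_x$ to $v$, using the sign of this inner product. Each step lowers $\|g-y-v\|^2$ by more than $\tau^2$, so there are at most $s^2/\tau^2$ steps.

Record $y$, these steps, and $\tilde s=\tau\lfloor s/\tau\rfloor$. They determine

$$Q(x)=\|x-y\|^2-2\langle x-y,v\rangle+\tilde s^2.$$

For $x\in S$ we have $\big|Q(x)-\|x-g\|^2\big|\le2\tau\|x-y\|+2\tau s\le6\tau\|x-g\|$. Thus $\sqrt{Q(x)_+}$ is within $6\tau$ of $\|x-g\|$.

The total number of steps over all $g\in G'$ is at most $\sigma^2/\tau^2$. Also $k\le N$ and $\rho\le\sigma\sqrt N$. So the whole description is a word of length $O(\sigma^2/\tau^2)$ over an alphabet of size $O(N)$. ∎

**Lemma 6.** Let $\mathcal F=\{u^2-v^2:u,v\in\mathcal U,\ \|u-v\|_\infty\le\sigma\}$. With probability at least $0.9$,

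$$E:=\sup_{f\in\mathcal F}\big(\mu(f)-\nu(f)\big)\lesssim(\ln N)^{3/2}\Big(\sigma^2\sqrt{p/N}+\sigma\rho\sqrt{q/N}\Big).$$

*Proof.* We use symmetrization and Dudley's inequality with a cutoff (see [14]). Let $\mathcal N(t)$ be the covering number of $\mathcal F$ at radius $t$ in $L_2(\nu)$, and let $B=\sup_{f\in\mathcal F}\|f\|_{L_2(\nu)}$. These inequalities state that

$$\mathbb E[E]\lesssim\mathbb E\inf_{t_0\ge0}\Big(t_0+\frac1{\sqrt N}\int_{t_0}^{\max\{t_0,B\}}\sqrt{\ln\mathcal N(t)}\,dt\Big).$$

Let $M=\sup_{u\in\mathcal U}\|u\|_{L_2(\nu)}$. Factoring the differences of squares gives $B\le2\sigma M$. Applying Lemma 5 to both $u$ and $v$ gives, in the same way, $\ln\mathcal N(56\tau M)\lesssim\sigma^2\tau^{-2}\ln N$. With $t_0=56\sigma M/\sqrt N$, we obtain

$$\mathbb E[E]\lesssim(\ln N)^{3/2}\,\sigma\,\mathbb E[M]/\sqrt N.$$

A function in $\mathcal U$ with center set $G$ is at most $b+\mathtt{dist}(o_j^*,G)$ on $C_j^*$, and at most $\rho+\sigma$ on $Z$. Put $\Lambda=\max_j\nu(C_j^*)/\mu(C_j^*)$. Then

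$$M^2\le2\nu(1_Ib^2)+2\Lambda p\sigma^2+\nu(Z)(\rho+\sigma)^2.$$

The Chernoff bound gives $\mathbb E[\Lambda]\le2+(k/p)e^{-Np/3}\le3$. Since $\mathrm{OPT}\le p\sigma^2$ and $q\le p$, we get $\mathbb E[M^2]\lesssim p\sigma^2+q\rho^2$. Finally, $E\ge0$ because $0\in\mathcal F$, so Markov's inequality completes the proof. ∎

**Lemma 7.** Under the event of Lemma 3,

$$F(H)\le\mathrm{OPT}+E+16\,\delta\sigma\rho+2\delta\sigma^2.$$

*Proof.* For a center set $G$, define

$$T(G,r)=\mu\big(\min\{\mathtt{dist}(\cdot,G),r\}^2\big)-qr^2.$$

Let $K_G$ be the $n-z$ points nearest to $G$, and let $r_G$ be their largest distance to $G$. Directly from the definitions, $T(G,r)\le F(G)$ for all $r\ge0$, and

$$F(G)=T(G,r)+\mu\big(1_{K_G}(\mathtt{dist}(\cdot,G)^2-r^2)_+\big)\qquad\text{for }0\le r\le r_G.\tag{8}$$

Define $\hat T$ in the same way on the sample, using $\nu$ and $q+2\delta$. The same facts and Lemma 4 give, for every $r\ge0$,

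$$\hat T(H,r)\le\hat F(H)\le\hat F(O^*)=\hat T(O^*,r_0).\tag{9}$$

Let $a=\mathtt{dist}(\cdot,H)$. Since $|a-b|\le\sigma$, we have $r_H\ge R-\sigma\ge r_0-\sigma$. Choose $r=\min\{r_H,r_0+\sigma\}$, so that $|r-r_0|\le\sigma$. Then $\min\{a,r\}^2-\min\{b,r_0\}^2$ belongs to $\mathcal F$. By (9),

$$T(H,r)-T(O^*,r_0)\le E+2\delta(r^2-r_0^2)\le E+4\delta\sigma\rho+2\delta\sigma^2.\tag{10}$$

We next show that

$$F(H)-T(H,r)\le\mathrm{OPT}-T(O^*,r_0)+12\delta\sigma\rho.\tag{11}$$

If $r=r_H$, the left side is zero and the right side is nonnegative. Otherwise $r=r_0+\sigma$. The set $K_H$ holds the $n-z$ smallest values of $a$, so replacing it by $I$ can only increase the last term of (8). Hence

$$\begin{aligned}F(H)-T(H,r)&\le\mu\Big(1_I\big((b+\sigma)^2-(r_0+\sigma)^2\big)_+\Big)\\&=\mu\big(1_I(b^2-r_0^2)_+\big)+2\sigma\,\mu\big(1_I(b-r_0)_+\big).\end{aligned}$$

Since $r_0\le R$, the first term equals $\mathrm{OPT}-T(O^*,r_0)$ by (8). The second is at most $12\delta\sigma\rho$ by Lemma 3. This proves (11), and adding (10) gives the lemma. ∎

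*Proof (of Theorem 3).* The events of Lemmas 3 and 6 hold together with probability at least $0.8$. Write $\ell=(\ln N)^{3/2}$, so that $N\ge C\ell^4N^*$. Lemmas 6 and 7 and inequality (5) give

$$F(H)-\mathrm{OPT}\lesssim\ell\,\sigma^2\sqrt{p/N}+\ell\,\delta\sigma\rho.\tag{12}$$

The first term satisfies

$$\ell\,\sigma^2\sqrt{p/N}\lesssim\frac{\ell\sqrt{p/N}}\gamma\,\mathrm{OPT}\le C^{-1/2}\varepsilon\,\mathrm{OPT}.$$

In the first case of (6), we have $\rho\le R\le2\sigma$. By (5), the second term then obeys the same bound.

In the second case of (6), the two bounds defining $\rho$ give

$$\delta\sigma\rho\lesssim\min\Big\{\mathrm{OPT}\sqrt{\delta/p},\ \ \delta\mathcal L\sqrt{\mathrm{OPT}/p}\Big\}.\tag{13}$$

There are three possibilities.

- If $qN\le1$, then $\delta\lesssim1/N\le p\varepsilon^2/(C\ell^4)$. The first entry of (13) gives $\ell\delta\sigma\rho\lesssim C^{-1/2}\varepsilon\,\mathrm{OPT}$.
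- If $qN>1$ and $\xi\le p\varepsilon^3$, then $\delta^2\lesssim q/N\lesssim p^2\varepsilon^4/(C\ell^4)$. The first entry gives $\ell\delta\sigma\rho\lesssim C^{-1/4}\varepsilon\,\mathrm{OPT}$.
- If $qN>1$ and $\xi>p\varepsilon^3$, then $\delta^2\lesssim q/N\lesssim p\varepsilon\xi/(C\ell^4)$. The second entry gives $\ell\delta\sigma\rho\lesssim C^{-1/2}\sqrt{\varepsilon\,\mathrm{OPT}\cdot\xi\mathcal L^2}$.

In every case, $F(H)-\mathrm{OPT}\lesssim C^{-1/4}(\varepsilon\,\mathrm{OPT}+\xi\mathcal L^2)$. Since $1-q>1/2$, the output is an $(\varepsilon,\xi)$-solution once $C$ is large enough. ∎

## 4 Future Work

Our bounds differ by a polylogarithmic factor, and the lower bounds cover only the range (2). They concern exactly $k$ centers, so they do not limit Algorithm 3 of [1], which opens extra ones. We also leave open the case of $l$-th powers of distances. There, mass $w$ at distance $w^{-1/l}$ changes the comparison by about $w^{1/l}$, which suggests a sample complexity of order $\varepsilon^{-2l}$.

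## Appendix A: Extension to additional outliers

The lower bound of Theorem 1 survives a small violation of the outlier budget.

**Corollary 1.** Assume (2) with $\xi=0$, and let $\zeta\in[0,\varepsilon\gamma/40]$ be rational. Suppose that, on every significant instance, an algorithm returns with probability at least $3/4$ a set $H$ of $k$ centers with

$$\Delta_2^{-(z+\zeta n)}(P,H)\le(1+\varepsilon)\Delta_2^{-z}(P,O^*).$$

Then it reads $\Omega\big(\frac q{p\varepsilon(p\varepsilon^3+\zeta)}\big)$ points in the worst case.

*Proof.* Build the two instances of Theorem 1 with $2\zeta$ in place of $\xi$. After mass $q+\zeta$ is discarded, each site still keeps mass $0.7m$ and each filler keeps mass $\gamma/2$. So the argument of Lemma 2(i) applies to $H$.

Once the filler centers are moved, every point is within distance $D+2.4$ of $H$. Restoring the additional discarded mass therefore costs at most $\zeta(D+2.4)^2\le2\zeta D^2\le\varepsilon m$. Hence the moved set satisfies (4). No set does so on both instances, and the proof of Lemma 1 applies unchanged. ∎

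In particular, for a fixed ratio $\epsilon_1/\epsilon_2>1$ and small $\varepsilon$, the fourth power persists even when $(1+\varepsilon^3)z$ points may be discarded.
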